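# Bias Cancellation by Optimal Model Averaging in Generalized Linear and Mixed-Effects Models With Many Weak Nuisance Effects

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In logistic regression, fitting many nuisance effects tends to inflate the coefficients of interest, and omitting them tends to attenuate those coefficients. We ask what happens when such fits are combined with the Kullback–Leibler weights of Zhang, Yu, Zou, and Liang (2016), which are chosen for prediction alone. Suppose that the covariates of interest are bounded and drawn independently of the nuisance part, that the nuisance effects and leverages are small, and that the candidates are nested or form a suitable lattice. We find the bias of the averaged coefficient for every tuning parameter. When that parameter is 2 and the largest candidate is correct, the two biases cancel, and the estimator is asymptotically normal with the variance attainable when the nuisance effects are known. With $N$ observations this allows $o(N^{2/3}/\log N)$ nuisance parameters, including cases in which no rule for selecting a candidate is root-$N$ consistent. A Poisson example shows that the conclusion can fail with $N^{2/3}$ of them. For balanced logistic random-intercept models whose cluster size is comparable to the number of clusters, we also find the bias that remains when the random effects are bounded but not small.

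**KEYWORDS:** Incidental parameters; Kullback–Leibler loss; Mallows criterion; Noncollapsibility; Post-averaging inference

## 1. Introduction

Optimal model averaging chooses weights in order to predict well. Hansen (2007) proposed the Mallows criterion for linear models. Zhang, Yu, Zou, and Liang (2016), hereafter ZYZL, developed a Kullback–Leibler (KL) criterion for generalized linear models (GLMs) and generalized linear mixed-effects models (GLMMs). The guarantees for prediction have since been widened considerably; see, for example, Ando and Li (2017), Peng (2025), and Yu, Li, and Zhang (2026).

Less is known about the averaged coefficients. In fixed dimension their limit laws are generally nonnormal (Hjort and Claeskens 2003; Zhang and Liu 2019; Yu et al. 2024). Normality can be recovered with a diverging penalty that concentrates the weights on the true model (Zhang et al. 2020). In these results a correctly specified candidate is already root-$N$ consistent, and averaging is a complication for inference.

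The GLMM examples of ZYZL suggest a different question. They combine logistic models with and without cluster effects. With cluster effects, the slope suffers from the incidental-parameter bias (Neyman and Scott 1948; Hahn and Newey 2004). Without them it is attenuated, even if the covariate is randomized (Gail, Wieand, and Piantadosi 1984). The averaged slope lies between two wrong answers. *Where do the prediction weights put it?*

We show that, for weak nuisance effects that are independent of the covariates of interest, the Mallows-type weights put it at the true value. Two difficulties arise. First, the biases matter when the number of nuisance parameters is of order $N^{1/2}$ or more, where the usual first-order theory fails (Portnoy 1988). We therefore derive a second-order expansion that is uniform over correct and misspecified candidates. It shows that the bias of a candidate is proportional to its estimation variance *minus* its squared approximation error. Second, the criterion is built to control the *sum* of variance and squared error. We prove that, for nested and certain lattice families, its minimizer also equates their weighted averages.

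The resulting range of dimensions is, up to logarithms, the one that Lin et al. (2024) established for the jackknife. Corrections designed for particular models reach further, for example conditional likelihood (Andersen 1970) and the rescaling of Sur and Candès (2019). Our finding is that an existing prediction method, left unchanged, performs such a correction. To our knowledge, prediction-optimal weights have not previously been shown to give valid Wald inference where every candidate fails to do so.

Section 2 describes the estimator and an identity for its weights. Section 3 gives the main results, and Section 4 shows their limits. Section 5 treats GLMMs, Section 6 gives a numerical example, and Section 7 concludes. The conditions and proofs are in the Appendices.

## 2. Candidate Models and Weight Choice

Given the covariates, let $y_1,\dots,y_N$ be independent with densities proportional to $\exp\{y_i\theta_i-b(\theta_i)\}$. A known dispersion parameter can be absorbed into $y_i$ and $b$. The true canonical parameter is
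$$\theta_0=X\beta_0+\eta,\qquad \mathbf 1^{\rm T}\eta=0 .$$
The matrix $X$ has iid rows $x_i^{\rm T}$ of fixed length $p$, and its first column is $\mathbf 1$. The vector $\eta$ collects the nuisance effects, such as cluster effects or the contributions of many baseline covariates.

The $s$th of $S$ candidates takes $\theta=X\beta+v$ with $v\in V_s$, where the $V_s$ are distinct subspaces orthogonal to $\mathbf 1$. We assume that $V_1=\{0\}$ and that $V_S$ contains every $V_s$. Let $P_s$ be the orthogonal projection on $V_s$, and put $k_s=\dim V_s$ and $q=k_S\ge1$. With $B(\theta)=\sum_i b(\theta_i)$, the fit $\widehat\theta_s=X\widehat\beta_s+\widehat v_s$ maximizes
$$y^{\rm T}\theta-B(\theta)-v^{\rm T}A_sv/2 .\tag{1}$$
Here $A_s$ is positive semidefinite. The choice $A_s=0$ gives maximum likelihood, and other choices cover the penalized fits used for GLMMs. On the event that a fit does not exist, whose probability will tend to zero, estimators may be defined arbitrarily.

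For $w$ in the unit simplex $\mathcal W$, let $\widehat\beta(w)=\sum_sw_s\widehat\beta_s$ and $\widehat\theta(w)=\sum_sw_s\widehat\theta_s$. The weight vector $\widehat w$ of ZYZL is any minimizer over $\mathcal W$ of
$$\mathcal G(w)=2B\{\widehat\theta(w)\}-2y^{\rm T}\widehat\theta(w)+\lambda\sum_sw_sk_s ,\tag{2}$$
where $\lambda\ge0$ may depend on $N$. They use $\lambda=2$ and $\lambda=\log N$, and their optimality theory applies equally to both. With $\mu=b'(\theta_0)$ and $\epsilon=y-\mu$, the loss is
$$\mathrm{KL}(w)=2B\{\widehat\theta(w)\}-2B(\theta_0)-2\mu^{\rm T}\{\widehat\theta(w)-\theta_0\}.$$

### 2.1. An Identity for the Weights

Condition C.3 in Appendix A.1 requires commuting projections, a family closed under sums and intersections, and at most $L$ pairwise nonnested candidates. Every nested family satisfies it with $L=1$.

**Lemma 1.** Assume Condition C.3. For $z\in\mathbb R^N$, $c\ge0$, and $w\in\mathcal W$, define
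$$\psi_s=(P_sz)^{\rm T}\Big(z-\sum_tw_tP_tz\Big)-ck_s .$$
If $\psi_s\ge\max_t\psi_t-e$ whenever $w_s>0$, then
$$\Big|\sum_sw_s\|P_sz\|^2-\max_s\big(\|P_sz\|^2-ck_s\big)\Big|\le Le.\tag{3}$$

The hypothesis holds with $e=0$ when $w$ minimizes the Mallows criterion $\|z-\sum_sw_sP_sz\|^2+2c\sum_sw_sk_s$. In that case (3) is an exact identity.

*Remark 1.* The maximum in (3) has the form of the bias-corrected estimator of a quadratic functional in Laurent and Massart (2000). Thus averaging the plug-in values $\|P_sz\|^2$ corrects their bias. The squared norm of the averaged fit does not have this property, because shrinkage estimates are underdispersed (Louis 1984). For nested models and $e=0$, the identity can also be deduced from the isotonic form of the weights (Chen, Klusowski, and Tan 2023). We need the perturbed version because (2) is not quadratic.

*Remark 2.* The identity already repairs the original Neyman–Scott example. In a normal one-way layout, average the pooled and group-means models with $c=\widehat\sigma^2$, the unbiased within-group variance estimator. If the $F$ statistic is at least one, (3) gives $\sum_s\widehat w_s\mathrm{RSS}_s=\mathrm{RSS}_S+q\widehat\sigma^2=(N-1)\widehat\sigma^2$. The average of the two maximum likelihood estimators $\mathrm{RSS}_s/N$ is then $(1-1/N)\widehat\sigma^2$, although both can be inconsistent.

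## 3. Bias Cancellation

Define
$$\omega=E\,b''(x^{\rm T}\beta_0),\qquad \Sigma=E\{b''(x^{\rm T}\beta_0)xx^{\rm T}\},\qquad \tau=-\frac{1}{2\omega}\Sigma^{-1}E\{b'''(x^{\rm T}\beta_0)x\}.$$
Let $\Delta_s=\omega\|(I-P_s)\eta\|^2$ be the squared approximation error of the $s$th candidate, and let $\xi=(N\Sigma)^{-1}X^{\rm T}\epsilon$.

Condition C.1 requires bounded covariates. Condition C.2 requires, in essence, nuisance effects of size $o(N^{-1/6})$ and leverages of size $o(N^{-1/3}/\log N)$. For balanced leverages the latter means $q=o(N^{2/3}/\log N)$. No sparsity is assumed, and $S$ may grow polynomially.

**Theorem 1.** If Conditions C.1 and C.2 hold, then $N^{1/2}\Sigma^{1/2}\xi\to\mathcal N(0,I_p)$ in distribution and, uniformly in $s$,
$$\widehat\beta_s-\beta_0=\xi+\frac{\tau}{N}(k_s-\Delta_s)+o_p(N^{-1/2}).\tag{4}$$

Versions of the two bias terms are known separately. See Cordeiro and McCullagh (1991) and Lin et al. (2024) for the first, and Gail, Wieand, and Piantadosi (1984) for the second. What matters here is that they share the coefficient $\tau$.

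*Remark 3.* For the normal family $\tau=0$, and for the Poisson family only its intercept component is nonzero. For logistic regression, with $\pi=b'(x^{\rm T}\beta_0)$,
$$\beta_0^{\rm T}\Sigma\tau=\omega^{-1}E\{x^{\rm T}\beta_0\,(\pi-1/2)\,\pi(1-\pi)\},$$
which is positive whenever $\beta_0\ne0$. Fitting nuisance effects therefore inflates $\beta_0$ in this direction, and omitting them attenuates it.

**Theorem 2.** If Conditions C.1–C.3 hold, then for every sequence $\lambda\ge0$,
$$\widehat\beta(\widehat w)-\beta_0=\xi+\frac{\tau}{N}\max_s\Big\{\Big(1-\frac\lambda2\Big)k_s-\Delta_s\Big\}+o_p(N^{-1/2}).\tag{5}$$

At $\lambda=2$ the maximum is $-\Delta_S$. The averaged coefficient then has the approximation bias of the largest model and none of its estimation bias.

**Theorem 3.** Suppose that Conditions C.1–C.3 hold, $\lambda=2$, and $\Delta_S=o(N^{1/2})$. Let $\widehat\Sigma=N^{-1}\sum_ib''\{x_i^{\rm T}\widehat\beta(\widehat w)\}x_ix_i^{\rm T}$. Then
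$$N^{1/2}\widehat\Sigma^{1/2}\{\widehat\beta(\widehat w)-\beta_0\}\to\mathcal N(0,I_p)\tag{6}$$
in distribution, and
$$\mathrm{KL}(\widehat w)=\inf_{w\in\mathcal W}\mathrm{KL}(w)+o_p(N^{1/2}).\tag{7}$$

The limit (6) is that of the maximum likelihood estimator with $\eta$ known. It holds along every sequence of nuisance vectors satisfying the conditions, so Wald intervals are valid uniformly over such vectors. By (7), the same weights are asymptotically optimal for prediction whenever the smallest loss is at least of order $N^{1/2}$.

*Remark 4.* This regime lies outside the theory of ZYZL. Their conditions require every candidate to be misspecified. They also require $o(N^{1/2})$ parameters in GLMs with approximation error $O(N)$, and root-$N$ convergence of each fixed-effect estimator to its quasi-true value in GLMMs. By (4), the last property fails for a correct candidate when $\tau$ stays away from zero and $k_s/N^{1/2}\to\infty$.

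## 4. Limits of the Cancellation

The cancellation depends on the weight choice method, on the family of candidates, and on the dimension. We take these in turn.

**Corollary 1.** Assume Conditions C.1 and C.2, with $S=2$ and $\eta\in V_2$. Suppose that $q/N^{1/2}\to\infty$, $\Delta_1/q\to\varrho\in(0,\infty)$, and $\|\tau\|$ is bounded away from zero. Then (6) holds for $\lambda=2$. In contrast, $N^{1/2}\|\widetilde\beta-\beta_0\|\to\infty$ in probability if $\widetilde\beta$ is

1. any data-dependent choice between $\widehat\beta_1$ and $\widehat\beta_2$;
2. the smoothed BIC average or, when $\varrho\ne1$, the smoothed AIC average (Buckland, Burnham, and Augustin 1997); or
3. $\widehat\beta(\widehat w)$ with $\lambda$ bounded away from 2, including $\lambda=\log N$.

*Remark 5.* The closure requirement in Condition C.3 cannot simply be dropped. Take orthogonal spaces $U_1,U_2,U_3$ of dimension $k$, with $k/N^{1/2}\to\infty$, and the candidates $\{0\}$, $U_1$, $U_2$, and $U_1+U_2+U_3$. Let $\eta\in U_1+U_2$ have squared norm $3k/\omega$ in each of these two spaces. Under Conditions C.1 and C.2 with $\lambda=2$, the weights tend to $(0,\frac13,\frac13,\frac13)$ and leave a bias of $-\tau k\{1+o_p(1)\}/(3N)$; see Appendix A.5. Adding the candidate $U_1+U_2$ removes it.

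**Proposition 1.** Consider Poisson responses in $m=n^2$ clusters of size $n$, with $X=\mathbf 1$ and $\beta_0=0$. Let the effect of cluster $i$ be $n^{-1/2}a_i$, where the $a_i$ are uniformly bounded constants with $\sum_ia_i=0$, $m^{-1}\sum_ia_i^2\to1$, and $m^{-1}\sum_ia_i^3\to\mu_3$. Average the maximum likelihood fits with and without cluster effects, using $\lambda=2$. Then, in distribution,
$$N^{1/2}\widehat\beta(\widehat w)\to\mathcal N(-5\mu_3/48,\ 1).$$

Here $q=N^{2/3}-1$, and the conditions of Theorem 3 fail only by a logarithmic factor. The exponent $2/3$ therefore cannot be increased in that theorem.

## 5. Extension to Generalized Linear Mixed-Effects Models

Let cluster $i=1,\dots,m$ contain $n_i$ observations, with $m\ge2$, $N=\sum_in_i$, and $n_*=\min_in_i$. Suppose that
$$\theta_{0,ij}=x_{ij}^{\rm T}\beta+\alpha_i ,\tag{8}$$
where $\beta$ is fixed and the $\alpha_i$ are iid, have mean zero, and are independent of the covariates. Write $x=(1,\widetilde x^{\rm T})^{\rm T}$, and let $\gamma$ be the slope part of $\beta$. In this section $\omega$, $\Sigma$, and $\tau$ are evaluated at $\beta$.

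Candidate 1 omits the cluster effects. Candidate 2 fits them with the penalty $\nu\sum_i(\alpha_i-\bar\alpha)^2/2$ for a fixed $\nu\ge0$. This is the random-intercept form of the penalized estimator of Jiang (1999) used by ZYZL. Their conditional criterion with all tuning parameters equal to 2 is, up to a constant, (2) with $\lambda=2$ and $q=m-1$.

**Corollary 2.** Suppose that Condition C.1 holds at $\beta$, that $E\exp(t\alpha_i)\le\exp(t^2\sigma_N^2/2)$ for all $t$, and that
$$N(\log N)^3(\sigma_N^2+n_*^{-1})^3\to0 .$$
With $\lambda=2$, $N^{1/2}\{\widehat\gamma(\widehat w)-\gamma\}$ is asymptotically normal with mean zero and covariance equal to the slope block of $\Sigma^{-1}$.

For clusters of equal size $n$ and $\sigma_N^2=O(1/n)$, this allows $m=o(n^2/\log^3n)$. Candidate 2 alone needs $m=o(n)$ whenever the slope part of $\tau$ is nonzero. Condition C.3 also holds for nested levels of clustering, and for the four additive models of a balanced crossed design.

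We next remove the requirement that the random effects be small. Let $\alpha_i=\sigma_Na_i$, where the $a_i$ are iid copies of a bounded variable $a$ with mean zero and variance one. Put $\theta_\sigma=x^{\rm T}\beta+\sigma a$, with $a$ independent of $x$, and define
$$\bar x(t)=\frac{E\{\widetilde x\,b''(x^{\rm T}\beta+t)\}}{E\,b''(x^{\rm T}\beta+t)},\qquad \mathcal I_\sigma=E\big[b''(\theta_\sigma)\{\widetilde x-\bar x(\sigma a)\}^{\otimes2}\big],\qquad \Gamma_\sigma=-\tfrac12\mathcal I_\sigma^{-1}E\,\bar x'(\sigma a).$$
Let $\beta^*_\sigma$, with slope part $\gamma_\sigma^*$, solve $E[x\{b'(\theta_\sigma)-b'(x^{\rm T}\beta^*_\sigma)\}]=0$. Finally, set $R_0=0$ and, for $\sigma>0$,
$$J_\sigma=E\{b''(\theta_\sigma)(\theta_\sigma-x^{\rm T}\beta_\sigma^*)^2\},\qquad R_\sigma=\Gamma_\sigma+\frac{\gamma_\sigma^*-\gamma}{J_\sigma}.$$

**Theorem 4.** Consider the logistic case of (8), with these random effects and with Condition C.1 at $\beta$. Suppose that $n_i=n$, $m/n\to\rho\in(0,\infty)$, $\nu=0$, $\lambda=2$, and $\sigma_N\to\sigma\in[0,\infty)$. Then, in distribution,
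$$N^{1/2}(\widehat\gamma_2-\gamma)\to\mathcal N(\rho^{1/2}\Gamma_\sigma,\mathcal I_\sigma^{-1}),\qquad N^{1/2}\{\widehat\gamma(\widehat w)-\gamma\}\to\mathcal N(\rho^{1/2}R_\sigma,\mathcal I_\sigma^{-1}).$$
Moreover, $\Gamma_0$ is the slope part of $\tau$, and $R_\sigma=O(|Ea^3|\sigma+\sigma^2)$ as $\sigma\to0$.

The first limit is the classical one (Hahn and Newey 2004). The second shows that, in this model, averaging removes the bias however slowly $\sigma_N$ tends to zero.

## 6. A Numerical Example

Take a scalar covariate with mean zero, a zero intercept, and $a=\pm1$ with equal probability. As $\gamma\to0$ with $\sigma>0$ fixed, Taylor expansion gives
$$\bar x'(t)/\gamma\to-2\,\mathrm{var}(\widetilde x)\,b''(t),\qquad \mathcal I_\sigma\to\mathrm{var}(\widetilde x)\,b''(\sigma),\qquad \gamma_\sigma^*/\gamma\to4b''(\sigma),\qquad J_\sigma\to\sigma^2b''(\sigma).$$
Since $4b''(\sigma)=\cosh^{-2}(\sigma/2)$, it follows that $\Gamma_\sigma/\gamma\to1$ and
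$$\frac{R_\sigma}{\Gamma_\sigma}\to1-\Big\{\frac{\sinh(\sigma/2)}{\sigma/2}\Big\}^2.\tag{9}$$

**Table 1.** Asymptotic bias after averaging, relative to the incidental-parameter bias, computed from (9).

| $\sigma$ | 0.5 | 1 | 1.5 | 2 |
|---|---|---|---|---|
| Ratio | −0.021 | −0.086 | −0.202 | −0.381 |

At $\sigma=0.5$, about 98% of the bias is removed. For very large $\sigma$, averaging overcorrects and is worse than candidate 2.

## 7. Concluding Remarks

Under the stated conditions, the KL weights with $\lambda=2$ equate the average variance and the average squared approximation error of the candidates. These two quantities bias a GLM coefficient in opposite directions, so the averaged coefficient is correctly centered. This gives an inferential reason to prefer $\lambda=2$ to $\lambda=\log N$ when there are many weak nuisance effects.

The independence assumption suits randomized treatments and the usual random-effects model. Confounding would add a first-order omitted-variable bias, which our results do not address. They also do not cover all subsets of correlated covariates. Our results are asymptotic, and finite-sample coverage remains to be studied.

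## Appendices

### A.1. Assumptions

Limits are taken as $N\to\infty$. Matrix norms are spectral norms. Write $P=P_S$ and $h=\max_iP_{ii}$.

**Condition C.1.** The $x_i$ are iid from a fixed distribution with bounded support, first coordinate one, and nonsingular $E(xx^{\rm T})$. The vector $\beta_0$ may depend on $N$, but $x^{\rm T}\beta_0$ stays almost surely in a fixed compact subset of the interior of the natural parameter space. On that interior, $b''>0$.

**Condition C.2.** The $V_s$, the $A_s$, and $\eta$ are nonrandom, and $S=O(N^C)$ for some $C$. There is a sequence $\delta$ with $N\delta^6\to0$ such that
$$\max\Big\{(h\log N)^{1/2},\ \|\eta\|_\infty,\ \max_s\|P_s\eta\|_\infty,\ \max_s\|A_s\|\Big\}\le\delta .$$

**Condition C.3.** The $P_s$ commute, and $V_s+V_t$ and $V_s\cap V_t$ are candidates for all $s,t$. Every set of pairwise nonnested candidates has at most $L$ members, with $L$ fixed.

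Random nuisance designs and effects that are independent of $X$ are handled by conditioning on them.

### A.2. Proof of Lemma 1

Let $s\vee t$ and $s\wedge t$ index the sum and the intersection. Commutativity gives $P_{s\wedge t}=P_sP_t$ and $P_{s\vee t}+P_{s\wedge t}=P_s+P_t$. Since $k_s=\mathrm{tr}\,P_s$, the quantity $\psi_s$ is linear in $P_s$. Put $\psi^*=\max_s\psi_s$ and $e_s=\psi^*-\psi_s\ge0$. Then
$$e_{s\vee t}+e_{s\wedge t}=e_s+e_t,$$
so each term on the left is at most $e_s+e_t$.

Let $u$ and $l$ index the sum and the intersection of all candidates with positive weight. These are the sum of at most $L$ maximal such candidates and the intersection of at most $L$ minimal ones. Hence $e_u\le Le$ and $e_l\le Le$.

Because $P_lP_s=P_l$ whenever $w_s>0$, we have $\psi_l=-ck_l\le0$. Also $\psi_1=0$. Therefore $0\le\psi^*\le Le$.

Write $Q=\sum_sw_s\|P_sz\|^2$. Because $P_uP_s=P_s$ whenever $w_s>0$,
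$$\|P_uz\|^2-ck_u-Q=\psi_u\ge-Le.$$
For every $s$ we have $\sum_tw_t(P_sz)^{\rm T}P_tz=\sum_tw_t\|P_{s\wedge t}z\|^2\le Q$, and so
$$\|P_sz\|^2-ck_s-Q\le\psi_s\le Le.$$
The last two displays prove (3). ∎

### A.3. Proof of Theorem 1

All stochastic orders are uniform in $s$ and $w$, and scalar functions act on vectors entrywise. Since $h\ge q/N$, Condition C.2 gives
$$1\le q\le N\delta^2,\qquad N^{1/2}\delta=o(N^{1/3}),\qquad N\delta^3=o(N^{1/2}).$$
Put $D=\mathrm{diag}\{b''(X\beta_0)\}$, $D_3=\mathrm{diag}\{b'''(X\beta_0)\}$, $\zeta=\eta+\epsilon/\omega$, and $z_s=P_s\zeta$.

The letter $g$ denotes any vector whose $i$th entry is a bounded mean-zero function of $x_i$, and $G=\mathrm{diag}(g)$. Each column of $X$, $DX$, and $D_3X$ is a multiple of $\mathbf 1$ plus such a vector, and $D-\omega I$ is such a $G$. Recall that $\mathbf 1$ is orthogonal to $\eta$ and to $V_S$.

*Step 1: Concentration.* Given $X$, the $\epsilon_i$ are independent, centered, and uniformly subexponential. Each row of $P_s$ has squared norm at most $h$ and entries at most $h$ in absolute value. Bernstein's inequality and a union bound over the $NS$ rows give
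$$\|z_s\|_\infty=O_p(\delta).\tag{A.1}$$

The matrix $PGP$ is a sum of $N$ independent centered matrices of norm $O(h)$, and the sum of their second moments has norm $O(h)$. By the matrix Bernstein inequality (Tropp 2012, Theorem 1.4), its norm is $O_p\{(h\log N)^{1/2}+h\log N\}$. Together with direct second-moment calculations, this gives
$$\|PGP\|=O_p(\delta),\qquad \|Pg\|+\|P\epsilon\|+|g^{\rm T}\eta|=O_p(N^{1/2}\delta),\qquad \|PG\eta\|=O_p(N^{1/2}\delta^2).\tag{A.2}$$

Next consider a linear or quadratic form in independent centered variables with uniformly bounded moments of each order. By Whittle (1960, Theorem 2), its $2j$th central moment is at most a constant times the $2j$th power of the Euclidean norm of its coefficients. If that norm is at most $N^{1/3}$, the form deviates from its mean by more than $N^{5/12}$ with probability $O(N^{-j/6})$. Taking $j$ large permits a union bound over $s$.

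Apply this to $g^{\rm T}P_s\eta$ and $\sum_iP_{s,ii}g_i$. Apply it also, given $X$ and on the event $\|Pg\|\le N^{1/3}$, to $g^{\rm T}P_s\epsilon$, $\epsilon^{\rm T}P_s\eta$, and $\epsilon^{\rm T}P_s\epsilon$. The conditional mean of the last form is $\omega k_s+\sum_iP_{s,ii}g_i+O(q\delta)$, with $G=D-\omega I$. We obtain
$$g^{\rm T}z_s=o_p(N^{1/2}),\qquad \epsilon^{\rm T}z_s=k_s+o_p(N^{1/2}),\tag{A.3}$$
$$\omega(\|z_s\|^2-\|\eta\|^2)=k_s-\Delta_s+o_p(N^{1/2}).\tag{A.4}$$

*Step 2: Localization.* By (A.2), $\|PX\|+\|PDX\|=O_p(N^{1/2}\delta)=o_p(N^{1/2})$. Also $\|r\|_\infty\le h^{1/2}\|r\|$ for $r\in V_S$. Hence, with probability tending to one, every $d=Xu+r$ with $r\in V_S$ satisfies
$$\|d\|^2\asymp N\|u\|^2+\|r\|^2,\qquad \|d\|_\infty\le C\delta\|d\|.\tag{A.5}$$

At the trial point $(\beta,v)=(\beta_0+\xi,z_s)$, the residual $y-b'(\theta)$ is
$$\mathcal R_s=\epsilon+D(\eta-z_s-X\xi)+O_p(\delta^2),$$
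with the remainder bounded entrywise. We use $X^{\rm T}\epsilon=N\Sigma\xi$, $X^{\rm T}DX=N\Sigma+O_p(N^{1/2})$, $P_s\{\epsilon+\omega(\eta-z_s)\}=0$, and $|g^{\rm T}z_s|\le\|Pg\|\|z_s\|$. With (A.1) and (A.2), these yield
$$X^{\rm T}\mathcal R_s=O_p(N\delta^2),\qquad \|P_s(\mathcal R_s-A_sz_s)\|=O_p(N^{1/2}\delta^2).$$
Thus the derivative of (1) in any direction $d=Xu+r$, $r\in V_s$, is $O_p(N^{1/2}\delta^2)\|d\|$.

On the ball $\|d\|\le MN^{1/2}\delta^2$, (A.5) gives $\|d\|_\infty\le CMN^{1/2}\delta^3\to0$. The second derivative of (1) along $d$ is therefore at most $-c\|d\|^2$ there, for a constant $c>0$. For large $M$, with probability arbitrarily close to one, (1) is smaller on the boundary of the ball than at its center, for all $s$. By concavity, the unique maximizer lies inside. Hence
$$\widehat\theta_s=X(\beta_0+\xi)+z_s+d_s,\qquad d_s=Xu_s+r_s,\quad r_s\in V_s,\tag{A.6}$$
where $\|d_s\|+\|r_s\|=O_p(N^{1/2}\delta^2)$, $\|u_s\|=O_p(\delta^2)$, and $\|d_s\|_\infty=o_p(1)$.

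*Step 3: The score for $\beta$.* Put $t_s=\widehat\theta_s-X\beta_0$. Expanding $X^{\rm T}\{y-b'(\widehat\theta_s)\}=0$ about $X\beta_0$ gives
$$0=X^{\rm T}\epsilon+X^{\rm T}D(\eta-t_s)+\tfrac12X^{\rm T}D_3(\eta^2-t_s^2)+O_p(N\delta^3+\|d_s\|_\infty\|d_s\|^2).$$
The remainder is $o_p(N^{1/2})$.

The second term equals $X^{\rm T}D(\eta-z_s-r_s)-X^{\rm T}DX(\widehat\beta_s-\beta_0)$. By (A.2), (A.3), and $|g^{\rm T}r_s|\le\|Pg\|\|r_s\|=O_p(N\delta^3)$, it is
$$-N\Sigma(\widehat\beta_s-\beta_0)+o_p(N^{1/2}).$$

In the third term we may replace $t_s^2$ by $z_s^2$, because
$$\|t_s^2-z_s^2\|_1\le\|t_s-z_s\|\|t_s+z_s\|=O_p\{(1+N^{1/2}\delta^2)N^{1/2}\delta\}=o_p(N^{1/2}).$$
Moreover, $g^{\rm T}z_s^2=z_s^{\rm T}PGPz_s=O_p(N\delta^3)$ and $g^{\rm T}\eta^2=O_p(N^{1/2}\delta^2)$. Since $E\{b'''(x^{\rm T}\beta_0)x\}=-2\omega\Sigma\tau$, the third term is
$$\Sigma\tau\,\omega(\|z_s\|^2-\|\eta\|^2)+o_p(N^{1/2}).$$

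Now (A.4) gives (4). The vectors $x_i\epsilon_i$ are independent and centered, with bounded third absolute moments and covariance $\Sigma+O(\delta)$. Lyapunov's theorem gives the limit of $\xi$. ∎

### A.4. Proofs of Theorems 2 and 3

Put $z(w)=\sum_sw_sz_s$ and $d(w)=\sum_sw_sd_s$. By convexity, they obey the same norm bounds as $z_s$ and $d_s$. The residual $\mathcal R(w)=y-b'\{\widehat\theta(w)\}$ therefore differs from $\epsilon+D\{\eta-z(w)-X\xi\}$ by a vector of norm $O_p(N^{1/2}\delta^2)$. As in Step 2,
$$X^{\rm T}\mathcal R(w)=O_p(N\delta^2),\qquad \big\|P\mathcal R(w)-\omega\{P\zeta-z(w)\}\big\|=O_p(N^{1/2}\delta^2).$$
Since $\widehat\theta_s-\widehat\theta_1=z_s+r_s+X(u_s-u_1)$, it follows that
$$-\frac12\Big(\frac{\partial\mathcal G}{\partial w_s}-\frac{\partial\mathcal G}{\partial w_1}\Big)=\mathcal R(w)^{\rm T}(\widehat\theta_s-\widehat\theta_1)-\frac\lambda2k_s=\omega z_s^{\rm T}\{\zeta-z(w)\}-\frac\lambda2k_s+O_p(N\delta^3).\tag{A.7}$$
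The remainder does not involve $\lambda$.

At $w=\widehat w$, every candidate with positive weight maximizes the left side of (A.7). Lemma 1 thus applies with $z=\omega^{1/2}\zeta$, $c=\lambda/2$, and $e=O_p(N\delta^3)$. Substituting (A.4) into (3) gives
$$\sum_s\widehat w_s(k_s-\Delta_s)=\max_s\{(1-\lambda/2)k_s-\Delta_s\}+o_p(N^{1/2}).$$
Averaging (4) now proves (5).

For $\lambda=2$ the maximum is $-\Delta_S=o(N^{1/2})$. Since $\widehat\Sigma-\Sigma=o_p(1)$, (6) follows. Finally, up to a term free of $w$,
$$\mathcal G(w)-\mathrm{KL}(w)=-2\sum_sw_s\{\epsilon^{\rm T}(\widehat\theta_s-\widehat\theta_1)-k_s\}.$$
By (A.2), (A.3), and (A.6), this is $o_p(N^{1/2})$ uniformly in $w$, which proves (7). ∎

### A.5. Proofs for Section 4

Integrating (A.7) along the segment from $w^0=(1,0,\dots,0)^{\rm T}$ gives
$$\mathcal G(w)-\mathcal G(w^0)=\omega\|z(w)\|^2-2\omega\zeta^{\rm T}z(w)+\lambda\sum_sw_sk_s+o_p(N^{1/2}).\tag{A.8}$$
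This step does not use Condition C.3.

*Proof of Corollary 1.* The first assertion is Theorem 3. In (4) the two values of $k_s-\Delta_s$ are $-\Delta_1$ and $q$, both of exact order $q$. This proves part 1.

By (A.4) and (A.8), the information criterion of candidate 2 exceeds that of candidate 1 by $(\lambda-1)q-\Delta_1+o_p(N^{1/2})$, where $\lambda=2$ for AIC and $\lambda=\log N$ for BIC. This difference diverges in the stated cases. The smoothed weights therefore tend to a vertex, which proves part 2.

Part 3 follows from (5), because $|\max\{-\Delta_1,(1-\lambda/2)q\}|$ is at least a constant multiple of $q$. ∎

*Proof of Remark 5.* Let $f_j$ be the total weight on candidates containing $U_j$. By (A.4), the expression (A.8) divided by $k$ converges uniformly in probability to
$$4f_1^2-6f_1+4f_2^2-6f_2+f_3^2,$$
which is strictly convex on $\mathcal W$. At $w=(0,\frac13,\frac13,\frac13)$ its partial derivatives in $w$ are $(0,-\frac23,-\frac23,-\frac23)$, so this point is the unique minimizer. There $\sum_sw_s(k_s-\Delta_s)=(-2k-2k+3k)/3=-k/3$, and (4) gives the claim. ∎

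*Proof of Proposition 1.* Let $\ell=(\log n/n)^{1/2}$, so that $\ell^4=o(N^{-1/2})$. The variables $\chi_i=\bar y_i\exp(-n^{-1/2}a_i)-1$ are independent and centered, and $\max_i|\chi_i|=O_p(\ell)$. They satisfy $m^{-1}\sum_iE\chi_i^2=n^{-1}+O(n^{-2})$ and $E\chi_i^3=O(n^{-2})$. A third-order expansion of $\widehat\beta_2=m^{-1}\sum_i\log(1+\chi_i)$ gives
$$N^{1/2}\{\widehat\beta_2+1/(2n)\}\to\mathcal N(0,1).$$

Put $c_i=\log\bar y_i-\widehat\beta_2$ and $M_j=m^{-1}\sum_ic_i^j$. The law of large numbers gives $nM_2\to2$ and $n^{3/2}M_3\to\mu_3$ in probability. Also,
$$K=\widehat\beta_1-\widehat\beta_2=\log\Big(m^{-1}\sum_ie^{c_i}\Big)=\frac{M_2}2+\frac{M_3}6+O_p(\ell^4).$$

With weight $w$ on candidate 2, the stationarity equation of (2) is
$$e^{\widehat\beta_1}m^{-1}\sum_i(c_i-K)\{e^{c_i-K}-e^{w(c_i-K)}\}=(m-1)/N.$$
Uniformly in $w\in[0,1]$, it can be written as
$$(1-w)M_2+(1-w^2)M_3/2=1/n+O_p(\ell^4).$$
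With probability tending to one it has an interior root, which tends to $1/2$ and minimizes the convex criterion. At that root,
$$\widehat\beta(\widehat w)=\widehat\beta_2+(1-w)K=\widehat\beta_2+\frac1{2n}+\Big(\frac{1-w}6-\frac{1-w^2}4\Big)M_3+O_p(\ell^4).$$
The coefficient of $M_3$ tends to $-5/48$, and $N^{1/2}=n^{3/2}$. ∎

### A.6. Proofs for Section 5

*Proof of Corollary 2.* Condition on the $\alpha_i$, and absorb $N^{-1}\sum_in_i\alpha_i=o_p(1)$ into the intercept. Then $\eta\in V_2$, $h\le1/n_*$, and the penalty can be represented with $\|A_2\|\le\nu/n_*$. With probability tending to one, $\|\eta\|_\infty\le C\sigma_N(\log N)^{1/2}$. On this event Theorem 3 applies with $\delta=C\{(\sigma_N^2+n_*^{-1})\log N\}^{1/2}$. ∎

*Proof of Theorem 4.* Again let $\ell=(\log n/n)^{1/2}$.

*Step 1: Small $\sigma$.* The quasi-true value exists and is unique, because $x$ and $\theta_\sigma$ are bounded and $E(xx^{\rm T})$ is nonsingular. By the implicit function theorem it is smooth in $\sigma$. Put $\varepsilon_\sigma=|Ea^3|\sigma+\sigma^2$. Taylor expansion, using $Ea=0$ and the independence of $a$ and $x$, gives
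$$\beta_\sigma^*-\beta=-\omega\sigma^2\{\tau+O(\varepsilon_\sigma)\},\qquad J_\sigma=\omega\sigma^2\{1+O(\varepsilon_\sigma)\},\qquad \Gamma_\sigma=\Gamma_0+O(\sigma^2).$$
We have $\bar x'(0)=\omega^{-1}E[\{\widetilde x-\bar x(0)\}b'''(x^{\rm T}\beta)]$. Block inversion of $\Sigma$ then shows that $\Gamma_0$ is the slope part of $\tau$, and that $\mathcal I_0^{-1}$ is the slope block of $\Sigma^{-1}$. Hence $R_\sigma=O(\varepsilon_\sigma)$, and $R_\sigma$ is continuous on $[0,\infty)$. On bounded ranges of $\sigma$ we also have $J_\sigma\asymp\sigma^2$ and $|\theta_\sigma-x^{\rm T}\beta_\sigma^*|\le C\sigma$.

*Step 2: Candidate 2.* Let $b''_{ij}$ and $b'''_{ij}$ be the derivatives at $\theta_{0,ij}$, and put $\bar x_i=\sum_jb''_{ij}\widetilde x_{ij}/\sum_jb''_{ij}$. Fix the slope at $\gamma$. By Hoeffding's inequality, the errors of the fitted cluster intercepts are uniformly $O_p(\ell)$ and equal $\sum_j\epsilon_{ij}/\sum_jb''_{ij}+O_p(\ell^2)$. The residuals sum to zero in each cluster, so the profile score at $\gamma$ is
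$$\sum_{i,j}(\widetilde x_{ij}-\bar x_i)\epsilon_{ij}-\frac12\sum_i\frac{(\sum_j\epsilon_{ij})^2}{\sum_jb''_{ij}}\cdot\frac{\sum_j(\widetilde x_{ij}-\bar x_i)b'''_{ij}}{\sum_jb''_{ij}}+O_p(N\ell^3).$$

The remainder is $o_p(N^{1/2})$. By the conditional central limit theorem, the first sum divided by $N^{1/2}$ tends to $\mathcal N(0,\mathcal I_\sigma)$. In the second sum, the first factors are conditionally independent with mean one and bounded variance. The second factors equal $\bar x'(\alpha_i)+o_p(1)$ uniformly. That sum is therefore $mE\bar x'(\sigma a)+o_p(m)$.

The fitted intercepts are uniformly Lipschitz in the slope. Consequently the profile Hessian divided by $N$ tends to $-\mathcal I_\sigma$, uniformly on shrinking neighborhoods of $\gamma$. Concavity gives the first limit of the theorem, and also $\|\widehat\theta_2-\theta_0\|_\infty=O_p(\ell)$.

*Step 3: The average.* Along subsequences with $\sigma_N\le n^{-2/5}$, Corollary 2 gives the second limit. We may therefore assume that $\sigma_N>n^{-2/5}$. Write $\beta^*$, $\gamma^*$, and $J$ for the values at $\sigma_N$.

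The pooled score at $\beta^*$ is a centered sum over independent clusters. The conditional mean of each term, given $\alpha_i$, is $n$ times a Lipschitz function of $\alpha_i$. The score thus has variance $O(N+mn^2\sigma_N^2)$, and concavity gives
$$\widehat\beta_1-\beta^*=O_p(N^{-1/2}+\sigma_Nm^{-1/2})=o_p(\sigma_N^2).$$
With Step 2, this shows that $d=\widehat\theta_1-\widehat\theta_2$ equals $X\beta^*-\theta_0+o_p(\sigma_N)$, uniformly in its entries. The law of large numbers over clusters then gives $\sum_{i,j}b''_{ij}d_{ij}^2=NJ\{1+o_p(1)\}$.

Now let $w$ be the weight on candidate 1. The score equations of candidate 2 give $d^{\rm T}\{y-b'(\widehat\theta_2)\}=0$, so
$$\tfrac12\mathcal G'(w)=d^{\rm T}\{b'(\widehat\theta_2+wd)-b'(\widehat\theta_2)\}-(m-1).$$
The first term has exact order $wN\sigma_N^2$, uniformly on $(0,1]$. The minimizer is therefore an interior root of order $1/(n\sigma_N^2)\to0$. At this root the first term equals $wNJ\{1+o_p(1)\}$, whence $\widehat w_1=\{1+o_p(1)\}/(nJ)$.

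Since $\widehat\gamma_1-\widehat\gamma_2=\gamma^*-\gamma+o_p(\sigma_N^2)$ and $\gamma^*-\gamma=O(\sigma_N^2)$,
$$\widehat\gamma(\widehat w)=\widehat\gamma_2+\frac{\gamma^*-\gamma}{nJ}+o_p(n^{-1}).$$
The second limit follows from Steps 1 and 2 and from $N^{1/2}/n\to\rho^{1/2}$. ∎

## References

Andersen, E. B. (1970), "Asymptotic Properties of Conditional Maximum-Likelihood Estimators," *Journal of the Royal Statistical Society*, Series B, 32, 283–301.

Ando, T., and Li, K.-C. (2017), "A Weight-Relaxed Model Averaging Approach for High-Dimensional Generalized Linear Models," *The Annals of Statistics*, 45, 2654–2679.

Buckland, S. T., Burnham, K. P., and Augustin, N. H. (1997), "Model Selection: An Integral Part of Inference," *Biometrics*, 53, 603–618.

Chen, X., Klusowski, J., and Tan, Y. S. (2023), "Error Reduction From Stacked Regressions," arXiv:2309.09880.

Cordeiro, G. M., and McCullagh, P. (1991), "Bias Correction in Generalized Linear Models," *Journal of the Royal Statistical Society*, Series B, 53, 629–643.

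Gail, M. H., Wieand, S., and Piantadosi, S. (1984), "Biased Estimates of Treatment Effect in Randomized Experiments With Nonlinear Regressions and Omitted Covariates," *Biometrika*, 71, 431–444.

Hahn, J., and Newey, W. (2004), "Jackknife and Analytical Bias Reduction for Nonlinear Panel Models," *Econometrica*, 72, 1295–1319.

Hansen, B. E. (2007), "Least Squares Model Averaging," *Econometrica*, 75, 1175–1189.

Hjort, N. L., and Claeskens, G. (2003), "Frequentist Model Average Estimators," *Journal of the American Statistical Association*, 98, 879–899.

Jiang, J. (1999), "Conditional Inference About Generalized Linear Mixed Models," *The Annals of Statistics*, 27, 1974–2007.

Laurent, B., and Massart, P. (2000), "Adaptive Estimation of a Quadratic Functional by Model Selection," *The Annals of Statistics*, 28, 1302–1338.

Lin, L., Su, F., Mou, W., Ding, P., and Wainwright, M. J. (2024), "When Is It Worthwhile to Jackknife? Breaking the Quadratic Barrier for Z-Estimators," arXiv:2411.02909.

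Louis, T. A. (1984), "Estimating a Population of Parameter Values Using Bayes and Empirical Bayes Methods," *Journal of the American Statistical Association*, 79, 393–398.

Neyman, J., and Scott, E. L. (1948), "Consistent Estimates Based on Partially Consistent Observations," *Econometrica*, 16, 1–32.

Peng, J. (2025), "Mallows-Type Model Averaging: Non-Asymptotic Analysis and All-Subset Combination," arXiv:2505.02637.

Portnoy, S. (1988), "Asymptotic Behavior of Likelihood Methods for Exponential Families When the Number of Parameters Tends to Infinity," *The Annals of Statistics*, 16, 356–366.

Sur, P., and Candès, E. J. (2019), "A Modern Maximum-Likelihood Theory for High-Dimensional Logistic Regression," *Proceedings of the National Academy of Sciences*, 116, 14516–14525.

Tropp, J. A. (2012), "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, 12, 389–434.

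Whittle, P. (1960), "Bounds for the Moments of Linear and Quadratic Forms in Independent Variables," *Theory of Probability & Its Applications*, 5, 302–305.

Yu, D., Li, W., and Zhang, X. (2026), "Optimal Model Averaging for High-Dimensional Models and Scaling Law," arXiv:2612.20667.

Yu, D., Lian, H., Sun, Y., Zhang, X., and Hong, Y. (2024), "Post-Averaging Inference for Optimal Model Averaging Estimator in Generalized Linear Models," *Econometric Reviews*, 43, 98–122.

Zhang, X., and Liu, C.-A. (2019), "Inference After Model Averaging in Linear Regression Models," *Econometric Theory*, 35, 816–841.

Zhang, X., Yu, D., Zou, G., and Liang, H. (2016), "Optimal Model Averaging Estimation for Generalized Linear Models and Generalized Linear Mixed-Effects Models," *Journal of the American Statistical Association*, 111, 1775–1790.

Zhang, X., Zou, G., Liang, H., and Carroll, R. J. (2020), "Parsimonious Model Averaging With a Diverging Number of Parameters," *Journal of the American Statistical Association*, 115, 972–984.
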